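\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\title{Containers for Spread SAT: A Short Proof via Minimum-Norm Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the container theorem of Han, Lin, Ma and Zhang for SAT formulas that are $(\lambda,p)_k$-structures, that is, whose clauses have size at most $k$ and are evenly spread in a weighted sense. We obtain the same bounds, the same running time up to polynomial factors, and the same range of small $p$.

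The container of a fingerprint $S$ is defined in one step. We delete $S$ from every edge, take the fractional cover of the remaining sets with the least weighted Euclidean norm, and keep the vertices that contribute little to this norm. A single exchange argument then replaces the container algorithm and its invariants. The combinatorial part of the proof is self-contained. The running time uses the classical fact that convex quadratic programs can be solved in polynomial time.
\end{abstract}

\section{Introduction}

In the Boolean Satisfiability Problem (SAT), one is given a conjunction of clauses on $n$ variables and must decide whether some assignment makes all of them true. Zamir~\cite{Zam23} used hypergraph containers to solve $k$-SAT faster when the clauses are well distributed. Han, Lin, Ma and Zhang~\cite{HLMZ26} extended this approach to clauses of mixed sizes. Their main result is an algorithmic container theorem, from which they deduce an approximation algorithm and an explicit speedup for spread formulas. The purpose of this paper is to give a simpler proof of that theorem.

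\subsection{Containers for Spread Formulas}

A hypergraph $\cH$ on a finite set $V$ is \emph{$k$-bounded} if its edges have size at most $k$. We write $\cH[C]$ for the hypergraph formed by the edges inside $C$, and call a set \emph{independent} if it contains no edge. The container method of Balogh, Morris and Samotij~\cite{BMS15} and Saxton and Thomason~\cite{ST15} places every independent set inside a \emph{container} that spans few edges. This container is determined by a small subset of the independent set, its \emph{fingerprint}, so few containers are needed.

A formula $\varphi$ on $x_1,\dots,x_n$ gives a hypergraph $\cH_\varphi$ on the $2n$ literals, with one edge $\{\neg\ell:\ell\in K\}$ for each clause $K$. Let $I_\alpha$ be the set of literals that are true under an assignment $\alpha$. Then $\alpha$ satisfies $\varphi$ exactly when $I_\alpha$ is independent in $\cH_\varphi$.

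We measure spread as in~\cite{HLMZ26}. For $0<p\le 1$, put
\[
w_p(\cH)=\sum_{E\in\cH}p^{|E|},\qquad
\bar w_p(\cH)=\frac{w_p(\cH)}{|V|},\qquad
\Delta_{t,p}(\cH)=\max_{|T|=t}\ \sum_{E\in\cH,\ E\supseteq T}p^{|E|},
\]
where an empty maximum is zero. A $k$-bounded hypergraph $\cH$ is a \emph{$(\lambda,p)_k$-structure} if
\begin{equation}\label{eq:structure}
\bar w_p(\cH)\ge p,\qquad
\Delta_{1,p}(\cH)\le\lambda\,\bar w_p(\cH),\qquad
\Delta_{2,p}(\cH)\le\lambda p^k\,\bar w_p(\cH).
\end{equation}
The same name is used for $\varphi$ when $\cH_\varphi$ has this property. Below, $H$ is the binary entropy function, and $O^*$ hides a factor polynomial in $n$ when $k,\lambda,\delta,p$ are fixed.

\begin{thm}[\cite{HLMZ26}, Theorem 1.2]\label{thm:sat}
Fix an integer $k\ge2$ and reals $\lambda>1$, $0<\delta<1/4$ and
\[
0<p<p':=\min\{1/\lambda,\ \delta/(4k^2)\}.
\]
Given a formula $\varphi$ on $n$ variables that is a $(\lambda,p)_k$-structure, one can compute, deterministically and in time $O^*(2^{2H(2k^2p/\delta)n})$, two families $\cS$ (fingerprints) and $\cC$ (containers) of sets of literals such that:
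\begin{itemize}
\item[(1)] For every satisfying assignment $\alpha$, some $C\in\cC$ contains $I_\alpha$.
\item[(2)] All members of $\cS$ have size at most $4k^2pn/\delta$, and $|\cC|\le|\cS|\le 2^{2H(2k^2p/\delta)n}$.
\item[(3)] Every $C\in\cC$ meets every pair $\{x_i,\neg x_i\}$.
\item[(4)] Every $C\in\cC$ has $|C|\le(2-1/\lambda)n$ and $w_p(\cH_\varphi[C])\le\delta\, w_p(\cH_\varphi)$.
\end{itemize}
\end{thm}

The original statement asserts only that some $p'$ exists. The value above is the one chosen in the original proof.

\subsection{Earlier Proofs}

The proof in~\cite{HLMZ26} adapts an algorithm of Campos and Samotij~\cite[Theorem~A]{CS24}, which repeatedly queries a set of vertices and rewrites the hypergraph according to the answer. One has to show that a suitable query always exists, that the hypergraphs remain antichains, that the new edges stay spread, that the process stops quickly with a small fingerprint, and that the fingerprint determines the output.

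Other short routes to containers are known. Bernshteyn, Delcourt, Towsner and Tserunyan~\cite{BDTT19} gave a nonalgorithmic proof. Nenadov and Pham~\cite{NP25} gave a very short one that allows weights and mixed edge sizes. It runs a greedy process inside an induction on $k$, and then iterates the resulting lemma until the container is sparse. Campos and Samotij~\cite[Theorems~B and~E]{CS24} also build containers from the hard-core model. Their conclusion is probabilistic, and a second step converts it into sparsity, for example Janson's inequality or the switching lemma in the recent paper of Campos and Cheng~\cite[Lemma~3.3]{CC26}. Since hard-core probabilities are sums over all independent sets, that route needs a further argument to give a running time.

\subsection{Containers from Minimum-Norm Covers}

We deduce Theorem~\ref{thm:sat} from the following statement, which makes no spread assumption.

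\begin{thm}\label{thm:main}
Let $k\ge2$, let $\cH$ be a $k$-bounded hypergraph on a set $V$ of $N$ vertices, and let $q>0$. One can assign a set $C(S)\subseteq V$ to each independent set $S$ so that:
\begin{itemize}
\item[(a)] Every independent set $I$ has a subset $S$ with $|S|\le4k^2qN$ and $I\subseteq C(S)$.
\item[(b)] For every independent set $S$ and every $0<p\le1$,
\[
w_p(\cH[C(S)])\le\frac{2^{k-1}}{k^2}\,M\,|C(S)|,
\qquad\text{where } M=\max_{2\le t\le k}\frac{\Delta_{t,p}(\cH)}{q^{t-1}}.
\]
\item[(c)] For fixed $k$ and fixed rational $q$, the set $C(S)$ can be computed from $\cH$ and $S$ in time polynomial in $N$.
\end{itemize}
\end{thm}

To define $C(S)$, we take the fractional cover of the sets $E\setminus S$ that has the least norm, and keep the vertices that contribute little to it. The key step, Lemma~\ref{lem:key}, shows that adding a vertex to $S$ raises the squared norm by at least the contribution of that vertex. The squared norm never exceeds $qN$, which gives~(a), and the Cauchy--Schwarz inequality gives~(b). The argument has no induction on $k$, no evolving hypergraph, no repeated shrinking of containers and no probability. The container depends only on $S$ by definition.

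Several ingredients come from earlier work. Fractional covers with the linear cost $\sum_Tq^{|T|}g(T)$ are due to Talagrand~\cite{Tal10}. Campos and Samotij~\cite{CS24} describe containers by covers, and bound fingerprints by a potential that is at most $qN$. Balogh and Samotij~\cite{BS20} use Euclidean norms and convexity within a container algorithm. Apart from its singleton terms, our norm is dual to the one behind the Janson property of Arag\~ao, Campos, Dahia, Filipe and Marciano~\cite[Definition~2.2]{ACDFM25}. The choice of $S$ is an energy increment argument, as in Szemer\'edi's regularity lemma~\cite{Sze78}. To our knowledge, the definition of containers by minimum-norm covers and Lemma~\ref{lem:key} are new.

\subsection{Outline of the paper}

Covers are defined in Section~\ref{sec:prelim}. We deduce Theorem~\ref{thm:sat} from Theorem~\ref{thm:main} in Section~\ref{sec:sat}, prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}, and close with two remarks in Section~\ref{sec:end}.

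\section{Preliminaries}\label{sec:prelim}

\subsection{Fractional Covers and Their Norms}

Let $\cH,V,N,k,q$ be as in Theorem~\ref{thm:main}. The letter $T$ always denotes a member of $\cT=\{T\subseteq V:|T|\le k\}$. For functions $f,g:\cT\to\mathbb R$, put
\[
\langle f,g\rangle=\sum_{T}q^{|T|}f(T)g(T),\qquad \|g\|^2=\langle g,g\rangle .
\]

\begin{defn}\label{def:cover}
Let $S$ be independent. An \textbf{$S$-cover} is a function $g:\cT\to[0,\infty)$ such that $g(\emptyset)=0$ and
\[
\sum_{T\subseteq E\setminus S}g(T)\ge1\qquad\text{for every edge }E\in\cH.
\]
\end{defn}

\begin{lem}\label{lem:min}
Every independent set $S$ has a unique $S$-cover $g_S$ of minimum norm. It satisfies $\|g_S\|^2\le qN$, and
\begin{equation}\label{eq:proj}
\|f-g_S\|^2\le\|f\|^2-\|g_S\|^2\qquad\text{for every $S$-cover }f.
\end{equation}
\end{lem}

\begin{proof}
No set $E\setminus S$ is empty, so the indicator function of the singletons is an $S$-cover. Its squared norm is $qN$. Thus the $S$-covers form a nonempty closed convex set, which has a point $g_S$ of minimum norm. For an $S$-cover $f$, the function $x\mapsto\|g_S+x(f-g_S)\|^2$ on $[0,1]$ is smallest at $0$. Hence $\langle g_S,f-g_S\rangle\ge0$, which is equivalent to~\eqref{eq:proj}. Uniqueness follows from~\eqref{eq:proj}.
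\end{proof}

\subsection{Two Standard Facts}

To count fingerprints, we use the entropy bound
\begin{equation}\label{eq:entropy}
\sum_{j\le\tau N}\binom Nj\le2^{H(\tau)N}\qquad(0<\tau\le1/2).
\end{equation}
The following theorem is needed only for the running time.

\begin{thm}[Kozlov, Tarasov and Khachiyan~\cite{KTK80}]\label{thm:qp}
Given a rational positive definite matrix $Q$ and a feasible rational system $Ax\ge b$, the minimizer of $x^{\mathsf T}Qx$ subject to $Ax\ge b$ is rational, and can be computed exactly in deterministic time polynomial in the binary length of $Q,A,b$.
\end{thm}

\section{From Theorem~\ref{thm:main} to Theorem~\ref{thm:sat}}\label{sec:sat}

The deduction is a choice of $q$. The enumeration of fingerprints and the final bound on $|C|$ follow~\cite{HLMZ26}.

\begin{proof}[Proof of Theorem~\ref{thm:sat} from Theorem~\ref{thm:main}]
Write $\cH=\cH_\varphi$, $N=2n$ and $\tau=2k^2p/\delta<1/2$. Fix a rational $q>0$ such that
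\begin{equation}\label{eq:q}
q\le\frac{p}{2\delta}\qquad\text{and}\qquad\frac{\lambda p^k}{q^{k-1}}\le(2\delta)^{k-1}.
\end{equation}
This is possible because $\lambda p<1$ makes the second inequality strict at $q=p/(2\delta)$. Note that $4k^2q\le\tau$, and in particular $q<1$.

Apply Theorem~\ref{thm:main}. List all sets of at most $\tau N=4k^2pn/\delta$ literals, and compute $C(S)$ for each independent set $S$ on the list. Let $\cS$ consist of those $S$ for which $C(S)$ meets every pair $\{x_i,\neg x_i\}$, and let $\cC=\{C(S):S\in\cS\}$. Property~(3) holds by construction. Property~(2) and the running time follow from~\eqref{eq:entropy} and part~(c).

If $\alpha$ satisfies $\varphi$, then part~(a) gives a listed set $S$ with $S\subseteq I_\alpha\subseteq C(S)$. Since $I_\alpha$ meets every pair, $S\in\cS$. This proves~(1).

For~(4), let $C\in\cC$. We have $\Delta_{t,p}(\cH)\le\Delta_{2,p}(\cH)$ for $t\ge2$, so \eqref{eq:structure} and~\eqref{eq:q} give $M\le q^{1-k}\Delta_{2,p}(\cH)\le(2\delta)^{k-1}\bar w_p(\cH)$. As $4\delta<1$ and $k\ge2$, part~(b) yields
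\[
w_p(\cH[C])\le\frac{(4\delta)^{k-1}}{k^2}\,w_p(\cH)\le\delta\,w_p(\cH).
\]
Every edge that is not inside $C$ contains one of the $N-|C|$ other vertices. Therefore
\[
(1-\delta)\,w_p(\cH)\le(N-|C|)\,\Delta_{1,p}(\cH)\le(N-|C|)\,\frac{\lambda\,w_p(\cH)}{N}.
\]
Since $w_p(\cH)>0$ by~\eqref{eq:structure}, we get $N-|C|\ge(1-\delta)N/\lambda\ge n/\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For an independent set $S$, define the \emph{load} of a vertex $v$ and the container of $S$ by
\[
L_S(v)=\sum_{T\ni v}q^{|T|-1}g_S(T)^2,
\qquad
C(S)=\Bigl\{v\in V:L_S(v)\le\frac1{4k^2}\Bigr\}.
\]
Suppose that adding $v$ to $S$ changes the optimal cover only slightly. That small change, with $v$ attached to each set, can replace all the values of $g_S$ on sets containing $v$. Since $g_S$ is optimal, those values must already be small. The next lemma makes this precise.

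\begin{lem}\label{lem:key}
If $S\cup\{v\}$ is independent, then $L_S(v)\le\|g_{S\cup\{v\}}\|^2-\|g_S\|^2$.
\end{lem}

\begin{proof}
Write $g=g_S$ and $f=g_{S\cup\{v\}}$, and define
\[
h(T)=\begin{cases}
g(T)&\text{if }v\notin T,\\
\bigl|f(T\setminus\{v\})-g(T\setminus\{v\})\bigr|&\text{if }v\in T.
\end{cases}
\]
We check that $h$ is an $S$-cover. Let $E$ be an edge. If $v\notin E\setminus S$, then $h$ agrees with $g$ on all subsets of $E\setminus S$. Otherwise, pairing $T$ with $T\cup\{v\}$ gives
\[
\sum_{T\subseteq E\setminus S}h(T)
=\sum_{T\subseteq E\setminus(S\cup\{v\})}\bigl(g(T)+|f(T)-g(T)|\bigr)
\ge\sum_{T\subseteq E\setminus(S\cup\{v\})}f(T)\ge1.
\]
Hence $\|g\|^2\le\|h\|^2$. Cancel the terms with $v\notin T$ and divide by $q$ to obtain
\[
L_S(v)\le\sum_{T\ni v}q^{|T|-1}h(T)^2\le\|f-g\|^2.
\]
Since $f$ is nonnegative, it is also an $S$-cover, and~\eqref{eq:proj} finishes the proof.
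\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose $S\subseteq I$ to maximize $\|g_S\|^2-|S|/(4k^2)$. The maximum is nonnegative, as the empty set shows, so $|S|\le4k^2\|g_S\|^2\le4k^2qN$ by Lemma~\ref{lem:min}. For every $v\in I$, Lemma~\ref{lem:key} and the choice of $S$ give
\[
L_S(v)\le\|g_{S\cup\{v\}}\|^2-\|g_S\|^2\le\frac1{4k^2}.
\]
Thus $I\subseteq C(S)$.

\smallskip
(b) Write $g=g_S$ and $C=C(S)$, and let $E\subseteq C$ be an edge. Each $v\in E$ has $g(\{v\})\le\sqrt{L_S(v)}\le1/(2k)$. So the singletons contribute at most $1/2$ to the sum $\sum_{T\subseteq E}g(T)$, which is at least $1$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\Bigl(\sum_{T\subseteq E,\ |T|\ge2}g(T)\Bigr)^2\le2^k\sum_{T\subseteq E,\ |T|\ge2}g(T)^2.
\]
Multiply by $4p^{|E|}$ and sum over the edges $E\subseteq C$. The edges containing a given $T$ with $|T|\ge2$ have total weight at most $Mq^{|T|-1}$. Hence
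\[
w_p(\cH[C])\le2^{k+2}M\sum_{T\subseteq C,\ |T|\ge2}q^{|T|-1}g(T)^2
\le2^{k+1}M\sum_{v\in C}L_S(v)\le\frac{2^{k-1}}{k^2}\,M\,|C|.
\]
The middle inequality holds because each such $T$ appears in the loads of at least two vertices of~$C$.

\smallskip
(c) The function $g_S$ minimizes a rational positive definite quadratic form in $O(N^k)$ variables, subject to the $O(N^k)$ linear constraints of Definition~\ref{def:cover}. Theorem~\ref{thm:qp} finds it exactly in polynomial time, and the loads are then computed directly.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:end}

The approximation and speedup theorems of Han, Lin, Ma and Zhang~\cite[Theorems~1.3 and~1.5]{HLMZ26} use their container theorem only through its statement, so the proof above can be substituted there. We end with two remarks on the construction itself.

\paragraph{General Hypergraphs}
The case $p=1$ of Theorem~\ref{thm:main} gives the usual container theorem. Suppose that a $k$-bounded hypergraph has $N$ vertices and $m$ edges, and that every $t$-set with $2\le t\le k$ lies in at most $K\tau^{t-1}m/N$ edges. Taking $q=A\tau$ with $A\ge1$ gives $M\le Km/(AN)$. The fingerprints then have size at most $4k^2A\tau N$, and each container spans at most $2^{k-1}Km/(k^2A)$ edges. The factor $2^{k-1}$ costs nothing in Theorem~\ref{thm:sat}, but for general hypergraphs the dependence on $k$ in~\cite{BS20,CS24,CC26} is better. Can another choice of norm match the best of those bounds?

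\paragraph{Computing the Containers}
We have not tried to optimize the polynomial time spent on each fingerprint. It would be useful to know how quickly these particular quadratic programs can be solved without a general-purpose algorithm.

\end{document}
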